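# A SHORT GLOBAL CONVERGENCE PROOF FOR AN ADAPTIVELY REGULARIZED SQP METHOD UNDER A NECESSARY CURVATURE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global convergence theorem of Qiu and Chen for their adaptively regularized SQP method for equality constrained optimization. Its hypotheses are boundedness and smoothness, together with consistency, constant rank and a second order condition near feasible accumulation points. The original proof also uses a uniform curvature bound that these hypotheses do not imply, and three examples show that the statement as printed is false. We replace that bound by a weaker condition, which is necessary for the conclusion, and prove all the conclusions in four short lemmas. The result therefore covers every run of the algorithm on which the printed statement is true. The proof needs no spectral analysis of the regularized KKT matrix and no proof that feasibility restoration eventually ceases.

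*2020 Mathematics Subject Classification.* 65K05, 90C30, 90C55.

*Key words and phrases.* Equality constrained optimization, adaptive regularization, funnel methods, constant rank, global convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, and consider the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1}$$
A point $x$ is a KKT point of (1) if, for some $y\in\mathbb R^m$,
$$\nabla f(x)+\nabla c(x)y=0,\qquad c(x)=0. \tag{2}$$

Sequential quadratic programming (SQP) linearizes (2). The resulting system is singular when the constraint gradients are dependent, and stabilized SQP methods [3, 8] remedy this by regularizing its dual block. Funnel methods, in the form given by Gould and Toint [2], globalize SQP by keeping the infeasibility below a non-increasing bound.

Qiu and Chen [6] combined these ideas by letting the funnel select the regularization parameter. Their main result [6, Theorem 3.17] asserts that the infeasibility tends to zero and that the steps tend to zero along a specified index set. From it they deduce that the corresponding accumulation points are KKT points [6, Theorem 3.23]. The proof, which builds on [5], passes through inertia computations, eigenvalue bounds for the regularized KKT matrix, and the exclusion of restoration near feasible points. We know of no other proof. The closest later analysis we know is that of Kiessling, Leyffer and Vanaret [4]. It treats a different funnel method, and obtains KKT points for the trust-region version under the Mangasarian–Fromovitz condition, which rules out dependent gradients.

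In this paper we give a short proof of the theorem of Qiu and Chen, after a correction that cannot be avoided. Inequalities (49) and (53) of [6] rest on the uniform positive definiteness of the matrix $W_k$ defined below. That property is established in [6] only near feasible points and for small regularization parameters, but it is applied without these restrictions. Both cases of the printed theorem can fail as a result. We replace the property by a weaker condition (C), and prove that, under the hypotheses of [6], the conclusion of the theorem holds *if and only if* (C) does.

Three observations shorten the argument.

- A single estimate, $\|d\|+\|y\|\le C(1+v\|y\|)$, controls the step $d$, the multiplier $y$ and the regularization parameter $v$.
- Restoration need not be excluded. It suffices to show that a step predicting a substantial decrease of $f$ survives the line search.
- The two cases of the theorem share one optimality proof, based on an identity for $d_k^TW_kd_k$.

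The tools are standard. The treatment of the funnel update follows [2] and [6, Lemma 3.18], and the minimal step size is used to prove feasibility as in [4, Theorem 1]. That the multiplier lies in the range of the Jacobian was observed in [6, Lemma 3.5]. Condition (C) is a weak relative of the curvature requirements in [1, 7]. No result of these papers is invoked in our proofs.

Norms are Euclidean, and $A^+$ is the pseudoinverse of $A$. We put $h(x)=\|c(x)\|$. At an iterate $x_k$ we write $f_k$, $c_k$, $h_k$ for the function values, $g_k=\nabla f(x_k)$ and $A_k=\nabla c(x_k)\in\mathbb R^{n\times m}$.

Section 2 recalls the algorithm, and Section 3 proves the theorem. Section 4 contains the counterexamples, and Section 5 some closing comments.

## 2. Algorithm description

We restate Algorithms 1 and 3 of [6]. The constants $\rho,\gamma_2,\kappa_h,\bar\kappa_h,\kappa_r$ lie in $(0,1)$, while $\gamma_\alpha\in(0,\frac12)$ and $\sigma_v>1$. All other constants are positive unless stated otherwise.

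### 2.1. Regularization and the step

Given a symmetric matrix $H_k$ and $v>0$, a trial step solves
$$H_kd+A_ky=-g_k,\qquad c_k+A_k^Td=vy. \tag{3}$$
Eliminating $y$ gives
$$W_k(v)\,d=-g_k-\frac1vA_kc_k,\qquad W_k(v):=H_k+\frac1vA_kA_k^T. \tag{4}$$
By the Schur complement formula, the inertia test of [6] says that $W_k(v)$ is positive definite. This property persists when $v$ decreases. If it fails initially, a multiple of the identity is added to $H_k$. As in the analysis of [6], $H_k$ denotes the matrix after this correction.

A solution of (3) is accepted as an *$f$-step* if
$$-g_k^Td\ge\gamma_1h_k^{\sigma_1}\quad\text{and}\quad v\|y\|\le\gamma_2h_k^{\max}, \tag{5}$$
and as an *$h$-step* if
$$-g_k^Td<\gamma_1h_k^{\sigma_1}\quad\text{and}\quad v\|y\|\le\gamma_2h_k. \tag{6}$$
Here $h_k^{\max}$ is the width of the funnel. We denote the last triple computed in iteration $k$ by $(d_k,y_k,v_k)$, and set
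$$W_k=W_k(v_k),\qquad \chi_k=-g_k^Td_k,\qquad q_k=d_k^TW_kd_k\ge0 .$$

### 2.2. The line search

For an $f$-step, a step size $\alpha$ must satisfy
$$f(x_k+\alpha d_k)\le f_k-\rho\alpha\chi_k\quad\text{and}\quad h(x_k+\alpha d_k)\le h_k^{\max}. \tag{7}$$
For an $h$-step, it must satisfy
$$h(x_k+\alpha d_k)\le(1-\rho\alpha)h_k. \tag{8}$$
Backtracking is abandoned at the threshold $\alpha_k^{\min}$ of [6, (16)]. We use only the following information about it, in which any exponents $\sigma\ge0$ and $\sigma'>0$ are allowed:
$$\alpha_k^{\min}=\min\left\{\underline\alpha,\ \frac{\gamma_\alpha(1-\rho)(1-\gamma_2)h_k^{\sigma}}{\|d_k\|^2+\gamma_p}\right\}\quad\text{for an $h$-step}, \tag{9}$$
$$\alpha_k^{\min}\le\gamma_\alpha h_k^{\sigma'}\min\left\{\frac{\chi_k}{\|d_k\|^2},\ \frac{h_k^{\max}}{\gamma_p}\right\}\quad\text{for an $f$-step with }h_k\le1. \tag{10}$$

### 2.3. The whole algorithm

**Algorithm 1.** Choose $x_0$ and set $h_0^{\max}=\max\{h_0,10\}$. Iteration $k$ proceeds as follows.

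1. Set $v=v_k^{\rm in}$, an initial value in a fixed interval $[\underline v,\bar v]\subset(0,\infty)$. If $W_k(v)$ is not positive definite, correct $H_k$ so that it is, and then halve $v$.
2. Solve (3). If (5) or (6) holds, go to Step 3. Otherwise, if $v\ge v_k^{\min}:=\min\{v_{\min},\gamma_v h_k^{\sigma_v}\}$, halve $v$ and repeat Step 2. If $v<v_k^{\min}$, go to Step 4.
3. Stop if $\|d_k\|+h_k=0$. Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\dots$ that exceeds $\alpha_k^{\min}$ and satisfies (7) or (8), according to the type of the step. If there is none, go to Step 4. Otherwise end the iteration with $x_{k+1}=x_k+\alpha_kd_k$. After an $f$-step (an *$f$-iteration*) keep $h_{k+1}^{\max}=h_k^{\max}$. After an $h$-step (an *$h$-iteration*) set
$$h_{k+1}^{\max}=\max\{\kappa_hh_k^{\max},\ \bar\kappa_hh_k+(1-\bar\kappa_h)h_{k+1}\}. \tag{11}$$
4. (Restoration.) Set $h_{k+1}^{\max}=\kappa_rh_k^{\max}$ and find $x_{k+1}$ with $h_{k+1}\le h_{k+1}^{\max}$.

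Nothing below changes if backtracking starts at $\frac12$.

## 3. Global convergence

As in [6], we suppose that restoration succeeds whenever it is called and that the algorithm generates an infinite sequence. The following hypotheses of [6] are in force throughout this section.

**Assumption 3.1.**

- **(A1)** The iterates lie in a bounded convex set $\Omega$.
- **(A2)** $\nabla f$ and $\nabla c$ are Lipschitz continuous on a neighborhood of $\overline\Omega$.
- **(A3)** The sequence $\{H_k\}$ is bounded.
- **(A4)** For each feasible accumulation point $\bar x$ of $\{x_k\}$ there are a neighborhood and a constant $\eta>0$ such that, for all $x_k$ in this neighborhood,
  - (a) the system $c_k+A_k^Td=0$ is consistent;
  - (b) $\operatorname{rank}A_k=\operatorname{rank}\nabla c(\bar x)$;
  - (c) $t^TH_kt\ge\eta\|t\|^2$ whenever $A_k^Tt=0$.

We have made two conventions of [6] explicit. The Lipschitz property extends to nearby trial points, as is automatic for $C^2$ data, and the constant rank condition includes the point $\bar x$ itself. We let $M$ be a bound for $|f_k|$, $h_k$, $\|g_k\|$, $\|A_k\|$ and $\|H_k\|$.

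If $h_k=0$, then (4) gives $\chi_k=q_k\ge0$, so (6) fails. Hence $h_{k+1}<h_k$ at every $h$-iteration. By induction,
$$h_k\le h_k^{\max}\quad\text{and}\quad 0<h_{k+1}^{\max}\le h_k^{\max}\quad\text{for all }k,$$
and the set
$$K_h=\{k: h_{k+1}^{\max}<h_k^{\max}\}$$
consists of the iterations that are not $f$-iterations. We put $K=K_h$ if $K_h$ is infinite, and $K=\{0,1,2,\dots\}$ otherwise.

### 3.1. Preliminary results

Let $p_k=g_k-A_kA_k^+g_k$ be the projection of $g_k$ onto the null space of $A_k^T$. The first lemma describes Step 2 near the feasible set.

**Lemma 3.2.** *Suppose that $h_k\to0$. Then, for all large $k$, Step 2 accepts a step, and $\|A_k^+\|$, $\|d_k\|$, $\|y_k\|$ and $h_k/v_k$ are bounded independently of $k$.*

*Proof.* The accumulation points of $\{x_k\}$ are feasible and form a compact set. By (A4.b) and the continuity of singular values, each has a neighborhood in which the nonzero singular values of $A_k$ are bounded away from zero. Take a finite subcover and enlarge $M$. Then, for all large $k$, we have $\|A_k^+\|\le M$, and (A4.a) and (A4.c) hold with a single $\eta$.

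For such $k$, let $(d,y)$ solve (3) for some $v>0$. Write $d=t+s$ with $s=(A_k^T)^+A_k^Td$, so that $A_k^Tt=0$ and $\|s\|\le M\|A_k^Td\|$. Multiplying the first equation of (3) by $t^T$ gives
$$\eta\|t\|^2\le t^TH_kt=-t^Tp_k-t^TH_ks\le\|t\|\,(\|p_k\|+M\|s\|).$$
Therefore
$$\|d\|\le\eta^{-1}\|p_k\|+M(1+M/\eta)\,\|A_k^Td\|. \tag{12}$$
By (A4.a) and the second equation of (3), $y$ lies in the range of $A_k^T$. Hence $y=A_k^+A_ky=-A_k^+(g_k+H_kd)$, and $\|y\|\le M^2(1+\|d\|)$. Since $\|p_k\|\le M$ and $\|A_k^Td\|\le M+v\|y\|$, we obtain
$$\|d\|+\|y\|\le C(1+v\|y\|), \tag{13}$$
with $C$ independent of $k$ and $v$.

Take $k$ so large that $h_k\le1$ and $v_k^{\min}\le\gamma_2h_k/(2C)$, which is possible because $\sigma_v>1$. If $v\le\gamma_2h_k/(2C)$, then (13) gives $\|y\|\le2C$. Thus $v\|y\|\le\gamma_2h_k\le\gamma_2h_k^{\max}$, and one of (5) and (6) holds. So every rejected $v$ exceeds $\gamma_2h_k/(2C)$, and Step 2 does not call restoration.

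Either $v_k\ge\underline v/2$ or the value $2v_k$ was rejected, so $h_k/v_k$ is bounded. Finally, acceptance implies $v_k\|y_k\|\le h_0^{\max}$, and (13) then bounds $d_k$ and $y_k$. ∎

The second lemma is all we need about the line search for $f$-steps.

**Lemma 3.3.** *Suppose that $K_h$ is finite or that $h_k\to0$. Let $J\subseteq K$ be an infinite set of iterations at which Step 2 accepts an $f$-step, and let $\{d_k\}_{k\in J}$ be bounded. Then $\lim_{k\in J}\chi_k=0$.*

*Proof.* Otherwise we may shrink $J$ so that $\chi_k\ge\varepsilon>0$ on $J$. By (3), $c_k+\alpha A_k^Td_k=(1-\alpha)c_k+\alpha v_ky_k$. So (A2) and (5) give $L>0$ and $\bar\alpha\in(0,1]$ such that, for $k\in J$ and $0<\alpha\le\bar\alpha$,
$$f(x_k+\alpha d_k)\le f_k-\alpha\chi_k+L\alpha^2,\qquad h(x_k+\alpha d_k)\le h_k^{\max}-\alpha(1-\gamma_2)h_k^{\max}+L\alpha^2 .$$
Thus (7) holds whenever
$$\alpha\le\min\{\bar\alpha,\ (1-\rho)\varepsilon/L,\ (1-\gamma_2)h_k^{\max}/L\}.$$
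Since $h_k^{\max}\le h_0^{\max}$, there is $\kappa>0$ such that, for each $k\in J$, some step size $2^{-j}\ge\kappa h_k^{\max}$ satisfies (7).

If $K_h$ is finite, all late iterations are $f$-iterations, so eventually $h_k^{\max}$ is constant and $f_k$ is non-increasing. At each large $k\in J$, the objective drops by at least the fixed amount $\rho\varepsilon\kappa h_k^{\max}$. This contradicts the boundedness of $f_k$.

If $K_h$ is infinite, then $h_k\to0$, and (10) gives $\alpha_k^{\min}<\kappa h_k^{\max}$ for large $k\in J$. The line search succeeds, so $k$ is an $f$-iteration. This contradicts $J\subseteq K=K_h$. ∎

### 3.2. Global convergence theorem

The proof in [6] uses the inequality $q_k\ge\eta\|d_k\|^2$. We require it only for steps that are not small, and we let the constant depend on their size:

> **(C)** For every $\varepsilon>0$ there is $\mu>0$ such that $q_k\ge\mu\|d_k\|^2$ for all $k\in K$ with $\|d_k\|\ge\varepsilon$.

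**Theorem 3.4.** *Let Algorithm 1 generate an infinite sequence satisfying Assumption 3.1. If (C) holds, then the following statements are true.*

1. *If $|K_h|=\infty$, then $\lim_{k\to\infty}h_k=0$ and $\lim_{k\in K_h}\|d_k\|=0$, and every accumulation point of $\{x_k\}_{k\in K_h}$ is a KKT point.*
2. *If $|K_h|<\infty$, then $\lim_{k\to\infty}h_k=0$ and $\lim_{k\to\infty}\|d_k\|=0$, and every accumulation point of $\{x_k\}$ is a KKT point.*

*Conversely, in either case the stated limit for $\|d_k\|$ implies (C).*

We prove feasibility first and optimality second.

**Lemma 3.5.** *If (C) holds, then $h_k\to0$.*

*Proof.* We first claim that $d_k$ is bounded on any $J\subseteq K$ on which $h_k$ is bounded away from zero. Indeed, $v_k\ge\frac12\min\{\underline v,v_k^{\min}\}$ is bounded away from zero on $J$, so $W_kd_k$ is bounded there by (4). Condition (C) with $\varepsilon=1$ gives $\|d_k\|\le\max\{1,\|W_kd_k\|/\mu\}$, which proves the claim.

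Let $K_h$ be finite, and suppose that $h_k\ge\theta>0$ on an infinite set $J$ of $f$-iterations. By the claim and Lemma 3.3, $\chi_k\to0$ on $J$. But (5) gives $\chi_k\ge\gamma_1\theta^{\sigma_1}$, a contradiction.

Let $K_h$ be infinite, and suppose that $h_k^{\max}\downarrow\theta>0$. The width can be multiplied by $\kappa_h$ or $\kappa_r$ only finitely often. So every large $k\in K_h$ is an $h$-iteration at which the second term of (11) is the maximum. For these $k$ we have $h_k\ge h_{k+1}^{\max}\ge\theta$ and, by (8),
$$h_k^{\max}-h_{k+1}^{\max}\ge(1-\bar\kappa_h)(h_k-h_{k+1})\ge(1-\bar\kappa_h)\rho\,\theta\,\alpha_k^{\min}.$$
The left side tends to zero, whereas the right side is bounded away from zero by the claim and (9). This contradiction shows that $h_k\le h_k^{\max}\to0$. ∎

The next lemma does not use (C).

**Lemma 3.6.** *Suppose that $h_k\to0$. Then $q_k\to0$ and $p_k\to0$ along $K$, and every accumulation point of $\{x_k\}_{k\in K}$ is a KKT point.*

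*Proof.* Multiply (4) by $d_k^T$ and substitute $A_k^Td_k=v_ky_k-c_k$. By Lemma 3.2,
$$q_k=\chi_k-c_k^Ty_k+h_k^2/v_k=\chi_k+O(h_k).$$
Suppose that $q_k\ge2\varepsilon>0$ on an infinite set $J\subseteq K$. For large $k\in J$ we then have $\chi_k\ge\varepsilon\ge\gamma_1h_k^{\sigma_1}$. By Lemma 3.2 these steps are accepted, necessarily as $f$-steps, and they are bounded. This contradicts Lemma 3.3, so $q_k\to0$ along $K$.

Since $A_k^Tp_k=0$, equation (4) gives $p_k^TW_kd_k=-\|p_k\|^2$ and $p_k^TW_kp_k=p_k^TH_kp_k$. The Cauchy–Schwarz inequality for the positive definite matrix $W_k$ yields
$$\|p_k\|^4\le(p_k^TH_kp_k)\,q_k\le M\|p_k\|^2q_k .$$
Hence $p_k=g_k+A_k(-A_k^+g_k)\to0$ along $K$. The multipliers $-A_k^+g_k$ are bounded by Lemma 3.2. Passing to a subsequence gives (2) at any accumulation point of $\{x_k\}_{k\in K}$. ∎

*Proof of Theorem 3.4.* Assume (C). Lemmas 3.5 and 3.6 give $h_k\to0$, the KKT assertions, and $q_k\to0$ along $K$. If $\|d_k\|\ge\varepsilon$ for infinitely many $k\in K$, then (C) gives $q_k\ge\mu\varepsilon^2$ for these $k$, which is impossible. So $d_k\to0$ along $K$.

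Conversely, if $d_k\to0$ along $K$, then for each $\varepsilon$ condition (C) concerns only finitely many indices. It holds because each $W_k$ is positive definite. ∎

**Remark 3.7.** Once $h_k\to0$ is known, (C) is needed only in case 2, and only at iterations with $v_k=v_k^{\rm in}$. To see this, note that by (12) and Lemma 3.6 it suffices to show $A_k^Td_k\to0$ at the remaining indices of $K$.

In case 1, the bound $h_{k+1}^{\max}\le\max\{\kappa_hh_k^{\max},\kappa_rh_k^{\max},h_k\}$ on $K_h$ forces $h_k^{\max}\to0$, and accepted steps satisfy $\|A_k^Td_k\|\le2h_k^{\max}$. In case 2, if $v_k<v_k^{\rm in}$, then $W_k(2v_k)$ is positive definite, and so $\|A_k^Td_k\|^2\le2v_kq_k\le 2\bar vq_k$.

## 4. Counterexamples

We show that Assumption 3.1 does not imply (C), so that [6, Theorem 3.17] is false as printed. The first two examples also contradict the two cases of [6, Theorem 3.23].

Take $\rho\le\frac14$, $\gamma_1\le1$ and $\sigma_1=2$. Put $\beta_k=4^{-k-1}$, so that $\prod_k(1-\beta_k)\ge1-\sum_k\beta_k=\frac23$. In each example $\{H_k\}$ is bounded, $W_k(v_k^{\rm in})$ is positive definite, and the first trial step is accepted.

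**Example 4.1** (case 1, infeasible limit). Let $x=(a,b)$, $f\equiv0$, $c(x)=a+b^2$ and $x_0=(1,0)$. Suppose inductively that $c_k=\prod_{j<k}(1-\rho\beta_j)$, which lies in $[\frac23,1]$. Let $d_k$ be the solution of $A_k^Td=-c_k$ whose second component is $\sqrt{(1-\rho)c_k/\beta_k}$, and choose
$$H_k=I-d_kd_k^T/\|d_k\|^2 .$$
Since $A_k^Td_k\ne0$, the matrix $W_k(v)$ is positive definite. The pair $(d_k,0)$ solves (3) and is an $h$-step. We have
$$c(x_k+\alpha d_k)=\bigl(1-\alpha+(1-\rho)\alpha^2/\beta_k\bigr)c_k,$$
so (8) holds exactly for $\alpha\le\beta_k$. By (9), $\alpha_k^{\min}\le\beta_k/(2c_k)<\beta_k$. Hence $\alpha_k=\beta_k$ and $c_{k+1}=(1-\rho\beta_k)c_k$.

Since $|b_{k+1}-b_k|\le2^{-k-1}$ and $c_k$ converges, the iterates converge to a point with $c\ge\frac23$. Thus (A4) holds vacuously, $K_h$ is infinite, and $h_k\not\to0$.

In the next two examples, $f$ is half the square of one coordinate. If a trial point multiplies this coordinate by $1-r$ with $r>0$, the first test in (7) reads $r\le2(1-\rho)$. It therefore accepts $r=\frac32$ and rejects $r\ge3$.

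**Example 4.2** (case 2, infeasible limit). Let $x=(a,b)$, $f(x)=b^2/2$, $c(x)=a$, $x_0=(1,1)$ and $H_k=\operatorname{diag}(0,2\beta_k/3)$. Suppose inductively that $a_k=\prod_{j<k}(1-\beta_j)$ and $b_k=(-\frac12)^k$. Then
$$d_k=\Bigl(-a_k,\ -\frac{3b_k}{2\beta_k}\Bigr),\qquad y_k=0,\qquad\chi_k=6,$$
which is an $f$-step. Here $r=3\alpha/(2\beta_k)$, the second test in (7) always holds, and $\alpha_k^{\min}\le\beta_k/3$ by (10). Hence $\alpha_k=\beta_k$, which completes the induction. Thus $K_h$ is empty, $h_k\ge\frac23$ for all $k$, and (A4) again holds vacuously.

**Example 4.3** (case 2, steps that do not vanish). Let $n=m=1$, $f(x)=x^2/2$, $c(x)=x$ and $x_0=\gamma_2$. Assumption (A4) holds because $A_k=1$. Choose
$$H_k=\frac{1+1/v_k^{\rm in}}{3\cdot2^k}-\frac1{v_k^{\rm in}} .$$
Suppose inductively that $x_k=\gamma_2(-\frac12)^k$ and $h_k^{\max}=10$. By (4), $d_k=-3\cdot2^kx_k$. This is an $f$-step, because $\chi_k=3\cdot2^kx_k^2\ge\gamma_1h_k^2$ and $v_k|y_k|=|x_k+d_k|\le3\gamma_2$. Here $r=3\cdot2^k\alpha$, the second test in (7) always holds, and $\alpha_k^{\min}\le2^{-k}/6$ by (10). Hence $\alpha_k=2^{-k-1}$ and $x_{k+1}=-x_k/2$.

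Thus $K_h$ is empty and the iterates converge to the solution, in agreement with Lemma 3.6, but $|d_k|=3\gamma_2$ for all $k$.

## 5. Final remarks

Under Assumption 3.1, condition (C) is exactly what the convergence theorem of [6] requires. It is also easy to enforce. Fix $\mu>0$ and let Step 1 correct $H_k$ whenever $W_k(v_k^{\rm in})-\mu I$ is not positive definite. For bounded Hessian approximations, a bounded shift suffices to make it so. Reducing $v$ preserves this margin, so (C) holds on every run, and the conclusions of Theorem 3.4 then follow from Assumption 3.1 alone. The local analysis in [6, Section 4] concerns a modified algorithm and is not addressed here.
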